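# Tight Generalization Bounds of GCNs under Collective Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker on a graph commits to one perturbation, which then acts on every node. Graph Convolutional Networks (GCNs) are trained and evaluated against this *collective* adversary, whereas generalization theory lets the adversary choose a new perturbation for each node. We determine the worst-case generalization rate of the collective loss. For norm-bounded ReLU GCNs with $m$ labeled nodes, it is $m^{-1/6}$ under feature attacks and $m^{-1/5}$ under edge attacks, up to logarithms. The upper bounds hold at every depth and are free of width, feature dimension and degree. Matching lower bounds hold for two layers. Both rates are polynomially slower than those of the node-wise loss, although the collective adversary is weaker. For linear GCNs the rate is $m^{-1/4}$, and no algorithm that outputs a GCN improves on it. Finally, the label rate $1/2$ is a sharp threshold: below it, the collective test error of one fixed network cannot in general be estimated by any method.

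## 1 INTRODUCTION

Message passing makes the perturbations of different nodes interact. Wen et al. (2025) identify this as the main obstacle to a theory of adversarially robust node classification. Their analysis concerns the first of the two quantities

$$
\frac1m\sum_{i\le m}\ \max_{\widetilde X}\ \ell(f(A,\widetilde X)_i,y_i),\qquad\qquad \max_{\widetilde X}\ \frac1m\sum_{i\le m}\ell(f(A,\widetilde X)_i,y_i),
$$

while their training objective, Equation (5) of that paper, uses the second. The two agree on a graph without edges. In general they differ by a constant, because a perturbation that hurts one node may help its neighbor. If a hub can push all its leaves to either class and the labels are balanced, the node-wise error is $1$ and the collective error is $1/2$.

Does the collective loss generalize, and how fast? It is not an average of per-node terms, so the usual Rademacher argument does not apply. Nor can the perturbation be treated as an extra parameter, since it has at least one degree of freedom per node. This paper makes the following contributions.

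- We bound the collective generalization gap for arbitrary model classes and attack sets, with no dependence on the number of attacks. For GCNs the bound covers feature attacks and also topology attacks, which Wen et al. (2025) leave open.
- We prove lower bounds that match in both the number of labels and the attack budget.
- We locate a sharp threshold at label rate $1/2$. We also show that competing with linear GCNs requires quadratically more labels under the collective loss than under the node-wise loss.

Table 1: Worst-case generalization gap at constant attack budget.

| Model and attack | Node-wise loss | Collective loss |
|---|---|---|
| Linear GCN, features | $\widetilde O(m^{-1/2})$ | $\widetilde\Theta(m^{-1/4})$ |
| ReLU GCN, edges | $\widetilde O(m^{-1/3})$ | $\widetilde\Theta(m^{-1/5})$ |
| ReLU GCN, features | $\widetilde O(m^{-1/4})$ | $\widetilde\Theta(m^{-1/6})$ |

## 2 RELATED WORK

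**Adversarial attack and defense on GCNs.** Global attacks and graph adversarial training optimize one perturbation against a sum of node losses (Xu et al., 2019; Geisler et al., 2021; Gosch et al., 2023). Schuchardt et al. (2021) exploit the fact that the perturbation is shared to obtain stronger robustness certificates, and we take the word "collective" from them. Certificates concern a given network and do not relate training nodes to test nodes.

**Adversarial generalization analysis.** Linear predictors generalize robustly at rate $m^{-1/2}$ (Khim & Loh, 2018; Yin et al., 2019; Awasthi et al., 2020). Bounds for deep networks involve the width, the dimension or entrywise $\ell_1$ norms (Xiao et al., 2022; Mustafa et al., 2022; Xiao et al., 2024). For graph classification, Sun & Lin (2024) give width-dependent PAC-Bayesian bounds, and Liang et al. (2026) report a refinement in terms of the number of classes. For node classification, Wen et al. (2025) use transductive Rademacher complexity, Cao et al. (2025a) use covering numbers, and Cao et al. (2025b) use stability, including for structure attacks. To our knowledge, all these results maximize separately for each example. Our proofs do not use them.

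## 3 NOTATIONS AND PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|G\|_\infty$ for the largest absolute row sum, and $\phi$ for the ReLU. The constants $c,C>0$ are absolute unless stated otherwise, and $C_L$ is polynomial in $L$.

**Preliminaries.** A graph has $n$ nodes, a filter $G=g(A)$, features with $\|x_i\|\le B$, and labels $y_i$. The training set $S$ is a uniformly random set of $m$ nodes, and the test set $U$ consists of the other $u=n-m$ nodes (El-Yaniv & Pechyony, 2009). The class $\mathcal F$ contains the networks

$$
H^{(0)}=X,\qquad H^{(l)}=\phi(GH^{(l-1)}W^{(l)}),\qquad f(G,X)=GH^{(L-1)}W^{(L)}\in\mathbb R^{n\times K},
$$

with $\|W^{(l)}\|_F\le\omega$ and arbitrary widths. The loss $\ell(\cdot,y)$ is 1-Lipschitz for the maximum norm, and $\ell(0,y)$ does not depend on $y$. The hinge, ramp and cross-entropy losses qualify after scaling.

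An attack is a pair $a=(\widetilde G,\widetilde X)\in\mathcal G\times\mathcal B$, and $f(a)$ is the attacked output.

- $\mathcal G\ni G$ is any set of filters with $\|\widetilde G\|_\infty\le\kappa$ and $\|\widetilde G-G\|_\infty\le\rho\kappa$, where $\rho\le2$.
- $\mathcal B$ lets each feature move by $\varepsilon B$ in the $\ell_2$ norm, where $\varepsilon\le1$. Alternatively, it lets each feature move by $\varepsilon B/\sqrt d$ in the $\ell_\infty$ norm, where $d$ is the feature dimension.

For the filter $D^{-1}A$, flipping at most $\beta\deg(i)$ edges at each node $i$, with $\beta<1$, gives $\kappa=1$ and $\rho\le2\beta$.

The *collective error* on a node set $Q$ and its generalization gap are

$$
\mathcal L_Q(f)=\sup_a\frac1{|Q|}\sum_{i\in Q}\ell(f(a)_i,y_i),\qquad \mathrm{Gen}(f)=\mathcal L_U(f)-\mathcal L_S(f).
$$

We write $\mathrm{Gen}_{\rm node}$ for the gap with the supremum inside the sum, and $\mathrm{Gen}_0$ for the gap without attacks.

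**Definition 3.1** (Attack entropy). Two predictors are *$t$-close* if their clean outputs differ by at most $t$ in every entry, and every attacked output of either one is within $t$, in every entry, of some attacked output of the other. Let $\mathcal E(t)$ be the logarithm of the least number of cells in a partition of the class into sets of pairwise $t$-close predictors.

The two attacks in this definition may differ. This freedom removes the dependence on $d$.

## 4 MAIN RESULTS

### 4.1 GENERAL ANALYSIS: UPPER BOUNDS

**Theorem 4.1.** *Consider any class and any attack set such that no attack changes the loss of any node by more than $\alpha$. Let $m\le u$ and $t>0$. With probability at least $1-\delta$, every $f$ satisfies*

$$
\mathrm{Gen}(f)\le\mathrm{Gen}_0(f)+4t+6\alpha\sqrt{\frac{\mathcal E(t)+\log(2/\delta)}m}.
$$

The proof, in Appendix A, uses the fact that an adversary does at least as well on a small random set as on a large one, on average. The main work is to bound $\mathcal E(t)$ for GCNs, which is done in Appendix B. Put $\Lambda=\log(2nK)$.

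**Theorem 4.2.** *Let $m\le u$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
\mathrm{Gen}(f)\le C_LB\kappa^L\omega^L\Lambda^3\sqrt{\log\tfrac2\delta}\ \left(\frac1{m^{1/2}}+\frac{(\varepsilon(\varepsilon+\rho))^{1/3}}{m^{1/6}}+\frac{\rho^{3/5}}{m^{1/5}}\right).
$$

*The same statement holds for $\mathrm{Gen}_{\rm node}$ with the last factor replaced by $m^{-1/2}+\varepsilon^{1/2}m^{-1/4}+\rho^{1/3}m^{-1/3}$.*

### 4.2 GENERAL ANALYSIS: LOWER BOUNDS

Theorem 4.1 uses a single scale $t$, so one might expect chaining to improve it. The next theorem, proved in Appendix C, rules this out. It uses $K=3$, $\omega=1$, the filter $D^{-1}A$, and the 4-Lipschitz multi-class hinge loss $\ell(v,y)=\sum_{k\ne y}\phi(1+v_k-v_y)$.

**Theorem 4.3.** *Let $m$ be sufficiently large, $m^{-1/20}\le\beta\le1/10$, and $n_*\ge2m$. In each case below there is a labeled simple undirected graph, with $n_*\le n\le2n_*$ and $\|x_i\|\le2$, for which the stated bound holds.*

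*(a) If $L\ge2$ is fixed and every feature may move by $\beta$ in the $\ell_2$ norm, then for some $c_L>0$,*

$$\mathbb E\sup_{f\in\mathcal F}\mathrm{Gen}(f)\ge c_L\,\beta^{2/3}m^{-1/6}/\log^6m.$$

*(b) If $L=2$ and the attacker may flip any set of edges with at most $\beta\deg(i)$ flips at each node $i$, then*

$$\mathbb E\sup_{f\in\mathcal F}\mathrm{Gen}(f)\ge c\,\beta^{3/5}m^{-1/5}/\log^6m.$$

**Remark 4.4.** The collective adversary acts as an amplifier. Suppose an attack raises the loss of half the nodes in a neighborhood and lowers it equally for the rest. A tiny change in the network then decides whether the attack is used, and this decision moves individual losses by a large amount. Each bit that the network stores at a tiny scale can therefore fit the sampling noise at full scale.

### 4.3 THE ROLE OF THE LABEL RATE

**Theorem 4.5.** *(a) Let $m\ge u$, and let $S'$ be a uniformly random $u$-subset of $S$. With probability at least $1-2\delta$, the quantity $\sup_{f\in\mathcal F}|\mathcal L_U(f)-\mathcal L_{S'}(f)|$ obeys the bound of Theorem 4.2 with $u$ in place of $m$. For one fixed predictor with bounded loss, the difference is $O(\sqrt{\log(2/\delta)/u})$ under any attack set.*

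*(b) Fix $p\in(0,1)\setminus\{1/2\}$ and let $m=\lfloor pn\rfloor$. There are $c_p>0$, a two-layer GCN $f$, and arbitrarily large directed graphs, with one binary attribute per node that the attacker may flip, such that the following hold for the hinge loss.*

- *If $p<1/2$, every estimator of $\mathcal L_U(f)$ based on the graph, $S$ and the training labels errs by at least $c_p$ with probability at least $1/2-o(1)$, for some labeling.*
- *If $p>1/2$, some labeling has $\mathrm{Gen}(f)\ge c_p$ with probability $1-o(1)$.*

**Remark 4.6.** The proof is in Appendix D. Below label rate $1/2$, the collective training error is a valid upper estimate of the test error, but its excess cannot in general be removed. Above $1/2$ it can be too optimistic. Attacking a random set of $u$ training nodes repairs this.

## 5 GENERALIZATION GAP FOR GCN VARIANTS

**SGC.** The binary linear model of Wu et al. (2019) is $f_w=G^LXw$. We allow $\ell_r$ feature attacks of radius $\varepsilon$ with $1\le r\le2$, together with $\mathcal G$.

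**Proposition 5.1.** *Let $B=\kappa=1$ and $m\le u$. With probability at least $1-\delta$, all $\|w\|\le1$ satisfy*

$$\mathrm{Gen}(f_w)\le C\Lambda^3\sqrt{\log(2/\delta)}\,\big(m^{-1/2}+\sqrt{\varepsilon+L\rho}\;m^{-1/4}\big).$$

*For $\mathrm{Gen}_{\rm node}$ the second term can be omitted.*

**Residual GCN, GCNII and larger models.** No choice of architecture or training algorithm avoids this rate.

**Theorem 5.2.** *Let $m$ be sufficiently large and $n=2m$. Use the logistic loss, the filter $D^{-1}A$ and $\ell_1$ feature attacks of radius $1/2$. There is a graph with $\|x_i\|\le2$ with the following property. For every learner that outputs a GCN, SGC, Residual GCN or GCNII $\hat f$, of any depth, width and norm, some labeling gives*

$$\mathbb E\Big[\mathcal L_U(\hat f)-\min_{\|w\|\le4}\mathcal L_U(f_w)\Big]\ge c\,m^{-1/4}/\sqrt{\log m}.$$

**Remark 5.3.** Both proofs are in Appendix E. At $n=2m$, Proposition 5.1 is two-sided by symmetry, so adversarial training of SGC attains this lower bound up to logarithms. Excess error $\eta$ thus costs $\widetilde\Theta(\eta^{-4})$ labels for the collective loss, against $\widetilde O(\eta^{-2})$ for the node-wise loss.

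## 6 CONCLUSION

The loss used in graph adversarial training generalizes at rates free of width and dimension, provided at most half the nodes are labeled. The interaction between perturbations changes the exponents, to $1/4$, $1/5$ and $1/6$ in the three settings of Table 1. It remains open whether another algorithm can compete with ReLU GCNs faster than uniform convergence allows.

## REFERENCES

- Awasthi, Frank, Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. ICML, 2020.
- Ben-Sasson, Goldreich, Harsha, Sudan, Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
- Calkin. Dependent sets of constant weight binary vectors. Combin. Probab. Comput., 1997.
- Cao, Li, Wang, Wu, Chen. Adversarial robust generalization of graph neural networks. ICML, 2025a.
- Cao, Li, Wang, Wu, Chen. Adversarial training for graph convolutional networks: stability and generalization analysis. IJCAI, 2025b.
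- El-Yaniv, Pechyony. Transductive Rademacher complexity and its applications. JAIR, 2009.
- Garg, Jegelka, Jaakkola. Generalization and representational limits of graph neural networks. ICML, 2020.
- Geisler et al. Robustness of graph neural networks at scale. NeurIPS, 2021.
- Golowich, Rakhlin, Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- Gosch et al. Adversarial training for graph neural networks: pitfalls, solutions, and new directions. NeurIPS, 2023.
- Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Khim, Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.
- Liang, Yi, Wen, Jin. PAC-Bayesian adversarially robust generalization for message passing graph neural networks: a sensitivity analysis. arXiv:2606.06293, 2026.
- Mak, Morton, Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett., 1999.
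- Mustafa, Lei, Kloft. On the generalization analysis of adversarial learning. ICML, 2022.
- Rudelson, Vershynin. Combinatorics of random processes and sections of convex bodies. Ann. Math., 2006.
- Schuchardt, Bojchevski, Gasteiger, Günnemann. Collective robustness certificates. ICLR, 2021.
- Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.
- Sun, Lin. PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038, 2024.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wen, Li, Gong, Chen. Towards generalization bounds of GCNs for adversarially robust node classification. ICLR, 2025.
- Wu et al. Simplifying graph convolutional networks. ICML, 2019.
- Xiao, Fan, Sun, Luo. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.
- Xiao, Sun, Long, Su. Bridging the gap: Rademacher complexity in robust and standard generalization. COLT, 2024.
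- Xu et al. Topology attack and defense for graph neural networks: an optimization perspective. IJCAI, 2019.
- Yin, Ramchandran, Bartlett. Rademacher complexity for adversarially robust generalization. ICML, 2019.

# A AUXILIARY LEMMAS AND PROOF OF THEOREM 4.1

Below, $\sigma_k$ are independent uniform signs, $g$ is a standard Gaussian vector, and $\mathsf w(Z)=\mathbb E\sup_{z\in Z}\langle g,z\rangle$ is the Gaussian width. By the Sudakov–Fernique inequality, 1-Lipschitz maps do not increase $\mathsf w$. Chernoff bounds remain valid for sampling without replacement (Hoeffding, 1963).

**Lemma A.1.** *For $V\subseteq[-\alpha,\alpha]^n$ let $\Phi(Q)=\sup_{v\in V}|Q|^{-1}\sum_{i\in Q}v_i$. Let $S,U$ be uniformly distributed sets of sizes $m\le u$, with any joint law. Then $\Phi(U)-\Phi(S)\le6\alpha\sqrt{x/m}$ with probability at least $1-2e^{-x}$.*

*Proof.* The mean of $v$ on $U$ is the expectation of its mean on a random $m$-subset of $U$, and that subset has the law of $S$. Hence $\mathbb E\Phi(U)\le\mathbb E\Phi(S)$. This is the monotonicity of sample optima from Mak et al. (1999).

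Expose the elements of a random $k$-set one at a time. Two values of the next element can be coupled so that the final sets differ by at most one swap, which changes $\Phi$ by at most $2\alpha/k$. By Azuma's inequality, each one-sided deviation of size $\alpha\sqrt{8x/k}$ has probability at most $e^{-x}$. Apply this to $S$ and to $U$. ∎

*Proof of Theorem 4.1.* Let $V(f)$ be the set of vectors of attacked losses minus clean losses, and let $\Phi_f$ be the corresponding function. Then $\mathrm{Gen}(f)=\mathrm{Gen}_0(f)+\Phi_f(U)-\Phi_f(S)$. If $f,f'$ are $t$-close, then $|\Phi_f-\Phi_{f'}|\le2t$. Apply Lemma A.1 to one representative of each cell, with $x=\mathcal E(t)+\log(2/\delta)$. ∎

The next lemma follows the argument of Rudelson & Vershynin (2006).

**Lemma A.2.** *Let $F\subseteq[-1,1]^N$ satisfy $\mathbb E\sup_{f\in F}\sum_{z\in Q}\sigma_zf(z)\le R\sqrt{|Q|}$ for all $Q\subseteq[N]$. For $\eta\le1$, it has a partition into cells of sup-norm diameter at most $\eta$ whose number has logarithm at most*

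$$CR^2\eta^{-2}(\log\log 16N)^2\log(2N/\eta).$$

*Proof.* Put $J=\lceil\log_2\log_28N\rceil$ and $\eta'=\eta/(4J+4)$. Let $P\subseteq F$ have pairwise distances greater than $\eta/2$, with $|P|\ge2$. We claim that for some coordinate $z$ and level $b\in\eta'\mathbb Z$, the sets

$$P_-=\{f\in P:f(z)\le b\},\qquad P_+=\{f\in P:f(z)>b+\eta'\}$$

are nonempty and satisfy $\sqrt{|P_-|}+\sqrt{|P_+|}\ge\sqrt{|P|}$.

Suppose not, and draw $f$ uniformly from $P$. Fix $z$. Let $b_0$ be the least level with $\Pr(f(z)>b_0)\le1/2$, and put $q_j=\Pr(f(z)>b_0+j\eta')$. Then $\sqrt{q_{j+1}}\le1-\sqrt{1-q_j}\le q_j$, so $q_J\le1/(8N)$. The same argument bounds $\Pr(f(z)\le b_0-(J+1)\eta')$. Thus at least three quarters of $P$, hence two elements, lie in a box of side $(2J+1)\eta'<\eta/2$. This contradiction proves the claim.

Say that $P$ shatters $(Q,b)$, with $b\in(\eta'\mathbb Z)^Q$, if it realizes all choices between $f(z)\le b_z$ and $f(z)>b_z+\eta'$ on $Q$. Let $s(P)$ count the shattered pairs, including the empty one. A pair shattered by both $P_-$ and $P_+$ omits the splitting coordinate. Adding that coordinate and its level gives a pair shattered by $P$ and by neither part. Hence $s(P)\ge s(P_-)+s(P_+)$, and $s(P)\ge\sqrt{|P|}$ by induction.

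A shattered $Q$ satisfies $|Q|\eta'/2\le R\sqrt{|Q|}$. Therefore $s(P)\le(1+3N/\eta')^{4R^2/\eta'^2}$. A maximal $P$ yields the partition. ∎

**Lemma A.3.** *Let $\|W\|_F\le1$, let $Z=-Z$ be bounded, and let $r\ge1$ be an integer. There is a matrix $V$ with $2r$ columns and $\|V\|_F\le1$ such that $\|W^\top z\|\le4\|V^\top z\|+C\mathsf w(Z)/r$ for all $z\in Z$.*

*Proof.* Split $W=W_1+W_2$ after the $r$ largest singular values, so that $\|W_2\|_{\rm op}\le r^{-1/2}$. There is $V_1$ with $r$ columns, $\|V_1\|_F\le1$ and $\|V_1^\top z\|=\|W_1^\top z\|$.

For a standard Gaussian matrix $\Gamma$ with $r$ rows and a symmetric set $Z'$, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$\mathbb E\sup_{x\in Z'}\big|\|\Gamma x\|-\sqrt r\|x\|\big|\le C\mathsf w(Z').$$

Take $Z'=W_2^\top Z$, whose width is at most $\mathsf w(Z)/\sqrt r$, and put $V_2=W_2\Gamma^\top/\sqrt r$. By Markov's inequality, some $\Gamma$ gives both $\|V_2\|_F\le2$ and $\|W_2^\top z\|\le\|V_2^\top z\|+C\mathsf w(Z)/r$ on $Z$. Set $V=[V_1,V_2]/\sqrt5$. ∎

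# B PROOF OF THEOREM 4.2 [UPPER BOUNDS]

By homogeneity, assume $B=\kappa=\omega=1$.

**Proposition B.1.** *For $\frac1{2n}\le t\le1$, we have $\mathcal E(t)\le C_L\Lambda^4t^{-2}\Xi$, where $\Xi=1+\rho/t+\varepsilon^2/t^2$.*

*Proof.* **Step 1: a common finite set of feature attacks.** Let $\mathbb B_s\subset\mathbb R^s$ be the $\ell_2$ ball of radius $\varepsilon$, or the $\ell_\infty$ ball of radius $\varepsilon/\sqrt s$, according to the attack. For $W=W^{(1)}$ there is a matrix $W'$ with $s$ rows and $\|W'\|_F\le1$ such that $W^\top\mathbb B_d$ and $W'^\top\mathbb B_s$ have Hausdorff distance at most $4\varepsilon/\sqrt s$.

In the $\ell_2$ case, keep the $s$ longest axes of the ellipsoid. In the $\ell_\infty$ case, let $w_j$ be the rows of $W$ and put $b=\sum_j\|w_j\|/\sqrt d\le1$. The support function of $W^\top\mathbb B_d$ is $\theta\mapsto\varepsilon b\,\mathbb E|\langle v,\theta\rangle|$, where $v=w_j/\|w_j\|$ with probability proportional to $\|w_j\|$. By symmetrization and contraction, some sample $v_1,\dots,v_s$ approximates this expectation within $4/\sqrt s$ on the unit sphere. Take the rows of $W'$ to be $bv_k/\sqrt s$.

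Choose $s=1+\lceil C\varepsilon^2/t^2\rceil$ and a $ct$-net $\Omega\ni0$ of $\mathbb B_s$, so that $\log|\Omega|\le C\Lambda(1+\varepsilon^2/t^2)$. Replace $f$ by the network with stacked first layer $(W;W')$ and inputs $(x_i,e_i)$, $e_i\in\Omega$. All later operations are 1-Lipschitz for the largest row norm. So the clean output is unchanged, and the set of attacked outputs moves by at most $t/4$.

Divide the new inputs and first layer by $\sqrt2$, which restores unit norms and halves the output. It now suffices to partition the new networks so that, within a cell, outputs under the *same* attack differ by at most $t/4$.

**Step 2: computation trees.** We unroll the network, as in Garg et al. (2020). Let $T_0(i)$ be the set of the $|\Omega|$ inputs of node $i$, and put $h_0(\tau)=\tau$. Let $T_l(i)$ consist of the tuples $\tau=(\lambda;\tau_1,\dots,\tau_n)$ with $\|\lambda\|_1\le1$, $\|\lambda-G_{i*}\|_1\le\rho$ and $\tau_j\in T_{l-1}(j)$. Define

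$$z_l(\tau)=\sum_j\lambda_jh_{l-1}(\tau_j),\qquad h_l(\tau)=\phi(W^{(l)\top}z_l(\tau)).$$

These vectors have norm at most one. Each attack determines a tree in $T_L(i)$, independent of $f$, for which the output at node $i$ is $W^{(L)\top}z_L(\tau)$.

**Step 3: Rademacher complexity.** For fixed trees $\tau_1,\dots,\tau_v$ of depth $l$ and unit vectors $\theta_k$, we claim that

$$\mathbb E\sup_{f,\ \|V\|_F\le1}\sum_{k\le v}\sigma_k\langle\theta_k,V^\top h_l(\tau_k)\rangle\le C\sqrt{(l+1)v}.\tag{1}$$

The supremum over $V$ equals $\|\sum_k\sigma_kh_l(\tau_k)\theta_k^\top\|_F$, so the case $l=0$ follows from Jensen's inequality.

For $b>0$, let $M_l$ be the supremum over trees of $\mathbb E\exp(b\sup_f\|\sum_k\sigma_kh_l(\tau_k)\|)$. Define $M_l'$ likewise with $z_l$. Each $z_l(\tau_k)$ is the expectation of $\pm h_{l-1}$ at a random child, whose law does not depend on $f$. Sampling the children independently and using Jensen's inequality gives $M'_l\le M_{l-1}$.

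Lemma 1 of Golowich et al. (2018) states that removing a ReLU layer of Frobenius norm at most one costs a factor of two in such an expectation, that is, $M_l\le2M_l'$. Bounded differences give $M_0\le\exp(b\sqrt v+b^2v/2)$. Optimizing $b$ yields

$$\mathbb E\sup_f\Big\|\sum_k\sigma_kz_l(\tau_k)\Big\|\le C\sqrt{lv}.$$

For $l\ge1$, homogeneity of each neuron bounds the Frobenius norm above by

$$\sup_{\|w\|,\|w'\|\le1}\sum_k\sigma_k\langle w',\theta_k\rangle\,\phi(\langle w,z_l(\tau_k)\rangle).$$

Both factors lie in $[-1,1]$. Writing $xy=((x+y)^2-(x-y)^2)/4$ and applying contraction proves (1).

**Step 4: Gaussian width.** Fix $f$. At level zero,

$$\mathsf w(T_0(i))\le\varepsilon\sqrt{2\log|\Omega|},\qquad \mathbb E\sup_{i,\tau}|\langle g,h_0(\tau)\rangle|\le\sqrt{2\log2n}+\varepsilon\sqrt{2\log2|\Omega|}.$$

For $l\ge1$, all $h_l(\tau)$ lie in the image of the unit ball under $\phi\circ W^{(l)\top}$. This image contains $0$ and has width at most one, so $\mathbb E\sup_{i,\tau}|\langle g,h_l(\tau)\rangle|\le2$. Splitting $\lambda=G_{i*}+(\lambda-G_{i*})$ gives

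$$\mathsf w(z_l(T_l(i)))\le\max_j\mathsf w(h_{l-1}(T_{l-1}(j)))+\rho\,\mathbb E\sup_{j,\tau}|\langle g,h_{l-1}(\tau)\rangle|.$$

By induction, all these widths are at most $w_*=C(\varepsilon\sqrt{\log2|\Omega|}+\rho L\sqrt\Lambda)$.

Let $Z_l=\bigcup_i\big(z_l(T_l(i))-z_l(T_l(i))\big)$. A set of width $w_*$ has diameter at most $\sqrt{2\pi}\,w_*$, so Gaussian concentration gives $\mathsf w(Z_l)\le Cw_*\sqrt\Lambda$. Put $\eta=t/(104L)$. Lemma A.3, with a common $r\le C_L\Lambda\Xi$, provides matrices $V_l^f$ such that

$$\|W^{(l)\top}z\|\le4\|V_l^{f\top}z\|+\eta\qquad(z\in Z_l).\tag{2}$$

**Step 5: refining the partition.** We construct partitions for $l=0,\dots,L-1$. Each cell carries finite sets $N_l(i)\subseteq T_l(i)$ and maps $\pi_l:T_l(i)\to N_l(i)$ such that

$$\|h_l(\tau)-h_l(\pi_l\tau)\|\le13l\eta\quad\text{for all $\tau$ and all $f$ in the cell.}\tag{3}$$

Start with one cell and $N_0(i)=T_0(i)$.

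Given a cell at level $l-1$, apply Lemma A.2 and (1) to the functions $(\tau,\theta)\mapsto\langle\theta,V_l^{f\top}h_{l-1}(\tau)\rangle$. Here $\tau\in\bigcup_jN_{l-1}(j)$, and $\theta$ ranges over a $\frac12$-net of the sphere with at most $5^{2r}$ points. This splits the cell into subcells on which each vector $V_l^{f\top}h_{l-1}(\tau)$ varies by at most $\eta$.

Fix a subcell and a member $f_0$. For $\tau\in T_l(i)$, let $\tau^\circ$ be obtained by applying $\pi_{l-1}$ to its children. Evaluated at $f_0$, the vectors $V_l^\top z_l(\tau^\circ)$ lie in the unit ball of $\mathbb R^{2r}$. Choose at most $(3/\eta)^{2r}$ of the trees $\tau^\circ$ whose vectors form an $\eta$-net of them. These trees form $N_l(i)$, and $\pi_l\tau$ is one whose vector is within $\eta$ of that of $\tau^\circ$.

Both $\tau^\circ$ and $\pi_l\tau$ have all their children in the sets $N_{l-1}(j)$, with weights of $\ell_1$ norm at most one. Hence every $f$ in the subcell satisfies $\|V_l^{f\top}(z_l(\tau^\circ)-z_l(\pi_l\tau))\|\le3\eta$. By (2), $\|h_l(\tau^\circ)-h_l(\pi_l\tau)\|\le13\eta$. The induction hypothesis gives $\|h_l(\tau)-h_l(\tau^\circ)\|\le13(l-1)\eta$, and (3) follows.

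Finally, refine once more so that each of the $K$ coordinates of $W^{(L)\top}h_{L-1}(\tau)$, for $\tau\in\bigcup_jN_{L-1}(j)$, varies by at most $\eta$. By (3), two networks in a cell then differ by at most $26L\eta=t/4$ on every tree.

Each of the $L$ refinements uses Lemma A.2 with $R^2\le CL$ and $\log N\le C_L\Lambda^2\Xi$. Summing their costs proves the proposition. ∎

*Proof of Theorem 4.2.* We treat the node-wise loss first. Its loss vectors, centered by $\ell(0,y)$, lie in $[-2,2]^n$ and differ by at most $t$ for $t$-close networks. Chain through representatives at the scales $2^{-k}$, down to a scale $t\ge m^{-1/2}$. Apply Lemma A.1 to each increment, viewed as a singleton set. Proposition B.1 and a union bound give

$$\mathrm{Gen}_{\rm node}(f)\le2t+C_L\Lambda^3\sqrt{\log(2/\delta)}\;\frac{1+\sqrt{\rho/t}+\varepsilon/t}{\sqrt m}.$$

Take $t$ equal to the claimed node-wise rate. If that rate exceeds one, the claim is trivial. The case $\varepsilon=\rho=0$ bounds $\mathrm{Gen}_0$.

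By induction on the layers, an attack moves each output by at most $\alpha=\varepsilon+L\rho$. Apply Theorem 4.1 with $t$ equal to the claimed collective rate, again assuming $t\le1$. It remains to check that $(\varepsilon+\rho)\sqrt\Xi\le Ct^2\sqrt m$.

Put $x=t\sqrt m\ge1$, $e=\varepsilon\sqrt m$ and $q=\rho\sqrt m$. The choice of $t$ gives $e(e+q)\le x^3$, $e\le x^{3/2}$ and $q\le x^{5/3}$. Hence $(e+q)(1+\sqrt{q/x}+e/x)\le5x^2$, which implies the required inequality. ∎

# C PROOF OF THEOREM 4.3 [LOWER BOUNDS]

The network will store a table, and an attack will pay off only if it supplies a certificate that a given entry equals one. The first lemma is a special-purpose proof of proximity (Ben-Sasson et al., 2006), built from error-reduction codes in the manner of Spielman (1996).

A *clause* $\mathsf c$ consists of at most three literals in $z\in\{0,1\}^D$ and two Boolean predicates $\pi_{\mathsf c}(\mu)$ and $\pi'_{\mathsf c}(q)$, where $\mu\in\{0,1\}^{2^T}$ and $q\in[2^T]$. It is *violated* if both predicates equal one and all its literals are false.

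**Lemma C.1.** *For $T\ge4$ there is a distribution on clauses, with $D\le CT2^T$, such that the following hold. If $\mu_q=1$, some $z$ violates no clause. If $\mu_q=0$, every $z$ violates a random clause with probability at least $\theta=cT^{-4}$.*

*Proof.* **Error reduction.** For a word $w$ of $N$ bits, form 200 groups of $R=\lceil N/(200T)\rceil$ parity checks. Put each bit in one random check of each group, and let $\Pi w$ be the vector of parities.

Expose the $200j$ choices of a set of $j$ bits in order, and call a choice a collision if it repeats an earlier check. The probability that some $j$-set has at least $2j$ collisions is at most $(eN/j)^j(100ej/R)^{2j}$. This is at most $4^{-j}$ for $j\le R^2/(10^6N)$. The expected sum of squared check sizes is $O(TN)$. We can therefore fix $\Pi$ so that this sum is $O(TN)$ and every such $j$-set has fewer than $2j$ collisions. Such a set has fewer than $4j$ incidences with checks that contain two or more of its bits.

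Decode each bit by the majority of the 200 estimates supplied by its checks. Separate fan-in-two circuits for all the bits have total size $O(TN)$. We claim that if $(w,\Pi w)$ is corrupted in $h\le c_0N/T^2$ positions, then at most $h/10$ bits are decoded wrongly.

Otherwise $h\ge1$. Take $\lfloor h/10\rfloor+1\le h$ wrongly decoded bits, and let $Z$ be their union with the corrupted bits of $w$, so that $|Z|\le2h$. The chosen bits have more than $10h$ wrong estimates in total. Fewer than $8h$ of these come from checks with two or more members of $Z$. Each remaining one comes from a distinct corrupted parity, so there are at most $h$ of them. This is a contradiction.

**The circuit.** Let $\mathrm{Enc}_0$ repeat a bit 400 times. Define $\mathrm{Enc}_l(\mu^0\mu^1)=(w,\Pi w)$, where $w=(\mathrm{Enc}_{l-1}\mu^0,\mathrm{Enc}_{l-1}\mu^1)$. The lengths satisfy

$$n_l\le2(1+1/T)n_{l-1}+200\le3n_{l-1},$$

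and hence $n_l\le C2^l$ for $l\le T$.

Start from $\mathrm{Enc}_T(\mu)$ and run stages $l=T,\dots,1$. Stage $l$ applies the decoder and keeps the half selected by the corresponding digit of $q$. It uses a separate circuit for each output bit and $O(Tn_{l-1})$ gates in all. Let $z$ list the claimed values of all gates.

Each gate gives four clauses, which forbid its incorrect input–output patterns. Conditions on bits of $\mathrm{Enc}_T(\mu)$ or of $q$ go into the predicates. A final clause requires the first bit of the last word to be one. Give this clause and each stage probability $1/(T+1)$, spread uniformly within each stage.

If $\mu_q=1$, the true gate values violate nothing. Suppose $\mu_q=0$, and put $\delta_0=c_1/T^2$ with $c_1$ small. Assume that every stage $l$ has at most $\delta_0n_{l-1}/2$ incorrect gates. Since $\delta_0n_l/10+\delta_0n_{l-1}/2\le\delta_0n_{l-1}$, induction shows that the word at level $l$ has at most $\delta_0n_l$ errors. As $\delta_0n_0<1$, the last word is exact, and the final clause is violated. Thus either the final clause is violated, or some stage has a fraction $cT^{-3}$ of violated clauses. ∎

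Fix a table $M\in\{0,1\}^{k\times2^T}$ with rows $M_p$. Consider inputs $(x_0,a,b,v)\in\mathbb R\times\mathbb R^k\times\mathbb R^{2^T}\times\mathbb R^{2D}$, where $v$ is indexed by the literals $\lambda$. Put

$$\bar v=\frac1D\sum_\lambda v_\lambda,\qquad \chi(x,x')=\frac{|x|+|x'|-|x-x'|}2\ \ge\ \max\{0,\min(x,x')\}.$$

With independent signs $\sigma_p,\sigma'_q$, define

$$
P=\mathbb E_{\mathsf c,\sigma,\sigma'}\Big[\phi\Big(\bar v-\sum_{\lambda\in\mathsf c}v_\lambda-2x_0+\sum_p\sigma_p\pi_{\mathsf c}(M_p)a_p+\sum_q\sigma'_q\pi'_{\mathsf c}(q)b_q\Big)+\sum_{\lambda\in\mathsf c}\chi(v_\lambda,v_{\neg\lambda})\Big],
$$

$$\zeta=\phi(\bar v-x_0/2),\qquad\psi=\zeta-8P/\theta.$$

These are finite one-hidden-layer networks without biases. Since $P\ge0$, we have $\psi\le\zeta$ everywhere.

**Lemma C.2.** *(i) At $(1,e_p,e_q,0)$, we have $\psi=\zeta=0$.*

*(ii) If $M_{pq}=1$, there is $v^*\in\{0,1\}^{2D}$ with $D$ ones such that $\psi=\zeta=1/2$ at $(1,se_p,se_q,v^*)$ for all $s\in[0,1]$.*

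*(iii) If $M_{pq}=0$ and $x_0,a_p,b_q\in[0.9,1.1]$, then $\psi\le-\zeta$, whatever the other coordinates are.*

*Proof.* Part (i) is direct. For (ii), let $v^*$ indicate the true literals of an assignment that violates nothing. All $\chi$ terms vanish. Each clause has a true literal or a zero predicate, so the argument of $\phi$ is nonpositive. Thus $P=0$.

For (iii), round $v$ to an assignment by making true, for each variable, the literal with the larger value. Every literal of a violated clause then has $v_\lambda\le\chi(v_\lambda,v_{\neg\lambda})$. Condition on such a clause and on $\sigma_p=\sigma'_q=1$, and apply Jensen's inequality to the other signs. Since $2x_0-a_p-b_q\le x_0/2$, the bracket has conditional mean at least

$$\phi\Big(\bar v-x_0/2-\sum_{\lambda\in\mathsf c}v_\lambda\Big)+\sum_{\lambda\in\mathsf c}\chi(v_\lambda,v_{\neg\lambda})\ge\zeta.$$

Hence $P\ge\theta\zeta/4$. ∎

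*Proof of Theorem 4.3.* **Parameters.** In case (a), let $t=\beta^{2/3}m^{-1/6}$ and $2^T\asymp\beta^2/t^2$. In case (b), let $t=\beta^{3/5}m^{-1/5}$ and $2^T\asymp\beta/t$. Put $k=\lceil t^{-2}\log^{-12}m\rceil$ and $J=k2^T$. In both cases,

$$\beta\sqrt{J/m}\asymp t/\log^6m.\tag{4}$$

Set $\nu=C\sqrt{J\log m/m}$ and $\gamma=12\beta\nu\asymp t/\log^{11/2}m$.

**The graph.** For each entry $j=(p,q)$, take a star with an even number $\Delta$ of leaves, half labeled 1 and half labeled 2. All its nodes have feature $(1,e_p,e_q,0)$. The network reads $v$ as $\Gamma$ times the last feature block. Nodes other than leaves are labeled arbitrarily.

In case (a), let $\Gamma=\sqrt D/\beta$, and take the least even $\Delta$ with $J\Delta\ge n_*$.

In case (b), let $\Delta=2\lceil Dh/(2\beta)\rceil$, where $h$ is the least positive integer giving $J\Delta\ge n_*$. Then $\lfloor\beta\Delta\rfloor=Dh$. Add a clique that contains $h$ nodes of feature $(1,0,0,e_\lambda)$ for each literal $\lambda$, and $\lceil J/\beta\rceil$ nodes of feature $(1,0,0,0)$. Append one feature coordinate that indicates the literal nodes. Let $\Gamma=(\Delta+Dh)/h\le3D/\beta$. The network reads $\bar v$ as $\Gamma/D$ times the appended coordinate, which is exact on averages of node features.

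Let $O$ be the set of non-leaves. Then $|O|/n\le J/m$ in case (a), and $|O|/n\le C(J/(\beta m)+1/J)$ in case (b). Because $\beta\ge m^{-1/20}$, both bounds are $O(tm^{-c})$. Also $JD/\beta=o(m)$ in case (b). It follows that $n_*\le n\le2n_*$.

**The network.** Consider $F=(\beta\zeta,-\beta\zeta,\gamma\psi)$. The sum over its neurons of incoming norm times outgoing norm is at most

$$C+C\gamma\theta^{-1}\big(\Gamma+\sqrt{k+2^T}\big)\le C+C\gamma t^{-1}\log^5m\le C'.$$

After balancing each neuron, $c_2F$ has two layers of Frobenius norm at most one, for a constant $c_2>0$. We take $c_2$ small enough that all outputs lie in $[-\frac12,\frac12]$. For $L>2$, the extra layers pass on the positive and negative parts of $F$, and $c_2$ depends on $L$.

All leaves of star $j$ output $c_2F$ at a common input.

- In case (a), this input is the mean perturbed leaf feature if $L$ is even, and the perturbed hub feature if $L$ is odd. It ranges over a ball of radius $\beta$, independently across stars.
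- In case (b), leaves admit no flips. The input is the hub's aggregated feature after at most $Dh$ insertions, so $\bar v\le1$ and $\zeta\le1/2$.

In both cases the range condition of Lemma C.2(iii) holds and $\zeta\le2$. The inputs of Lemma C.2(ii) are attainable in any set of stars at once. In case (b), join each hub to the $Dh$ nodes of its true literals. This is allowed because every clique node can accept $J$ new edges.

**The collective error.** For $Q\in\{S,U\}$, let $w_j^Q$ be the fraction of $Q$ formed by leaves of star $j$. Let $\xi_j^Q$ be the number of these leaves labeled 2, minus the number labeled 1, divided by $|Q|$. A leaf has loss $2+c_2(\gamma\psi\mp3\beta\zeta)$ for labels 1 and 2 respectively. Therefore

$$\mathcal L_Q(f)=2+c_2\sup_{\rm attacks}\sum_j\big(\gamma w_j^Q\psi_j+3\beta\xi_j^Q\zeta_j\big)+O\big(|Q\cap O|/|Q|\big).$$

Put $w=\Delta/n\asymp1/J$. With probability at least $1-1/m$, Chernoff bounds give $|w_j^Q-w|\le\nu w$ and $|\xi_j^Q|\le\nu w$ for all $j$ and $Q$. On this event, $3\beta|\xi_j^Q|\le\gamma w_j^Q/2$.

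Let $\Phi_j^Q$ be the maximum of the $j$th summand. If $M_j=0$, then $\Phi_j^Q=0$ by Lemma C.2(i) and (iii). The maxima are attained simultaneously. In case (a), the stars are attacked independently. In case (b), $\psi\le\zeta\le1/2$, so the input of Lemma C.2(ii) is optimal whenever $M_j=1$.

Now choose the table after seeing $S$: set $M_j=1$ exactly when $\xi_j^S<0$. For these $j$, balance of the labels gives $\xi_j^U>0$. A maximizer of the $j$th summand for $S$ does at least as well as the input of Lemma C.2(ii). Together with $\psi\le\zeta\le2$, this forces $\zeta\ge1/2$ and $|\psi|\le2$ at that maximizer. Using the same input on $U$ gives

$$\Phi_j^U-\Phi_j^S\ge\tfrac32\beta|\xi_j^S|-4\gamma\nu w.$$

**The fluctuation.** Pair the leaves of star $j$ across the two labels. Let $I$ count the pairs with exactly one node in $S$. Given these pairs, $m\xi_j^S$ is a sum of $I$ independent signs. Moreover, $\mathbb EI\ge mw/2$ and $\mathbb EI^2\le2(mw)^2$. The Hölder and Khintchine inequalities give $\mathbb E\max(0,-\xi_j^S)\ge c\sqrt{w/m}$.

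Use the zero network off the Chernoff event, and sum over $j$:

$$\mathbb E\sup_f\mathrm{Gen}(f)\ge c\,c_2\,\beta\sqrt{J/m}-C\big(\gamma\nu+|O|/n+1/m\big).$$

The subtracted terms are $O(tm^{-c})$, so (4) completes the proof. ∎

# D PROOF OF THEOREM 4.5 [LABEL RATE]

(a) The proof of Theorem 4.2 uses the random split only through Lemma A.1. That lemma applies to both $(S',U)$ and $(U,S')$. For one predictor, apply it directly to the set of attacked loss vectors.

(b) Let $p_0=\min(p,1-p)<1/2$. Calkin (1997) proves that there are constants $b_k\to1$ with the following property: for $b<b_k$, a family of $bN'$ independent uniform vectors of weight $k$ in $\mathbb F_2^{N'}$ is linearly independent with probability $1-o(1)$. Fix an even $k$ with $b_k>2p_0$.

The graph has $n=5N/2$ nodes of three kinds and uses the filter $D^{-1}A$.

- Each of $N/2$ *variables* has itself as its only neighbor.
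- Each of $N$ *readers* has $k$ random variables as neighbors. These sets form the rows of a matrix $M$ over $\mathbb F_2$.
- Each of $N$ *targets* has its own reader as its only neighbor.

Every feature is $(1,0)$, and the attacker may change any of them to $(1,1)$. Let $z$ record the attacked attributes of the variables. Take a one-hidden-layer network $F$ with $F(1,j/k)=(-1)^j$ for $0\le j\le k$, and let $f$ be the two-layer GCN with the same weights.

Variables and readers always output $1$, and we label them $+1$. Target $i$ outputs $(-1)^{(Mz)_i}$. Consider two laws for the target labels. Under the *null* law they are independent signs. Under the *planted* law, $y_i=-(-1)^{(Mz^*)_i}$ for a uniform $z^*$.

With probability $1-o(1)$, the smaller of $S$ and $U$ contains $(p_0+o(1))N$ targets, and their rows of $M$ are linearly independent. By averaging, fix $M$ for which this holds with probability $1-o(1)$ over the split. On that event, the target labels of the smaller set are uniform under both laws, and one attack misclassifies all these targets. The collective error of the smaller set is then $4/5+o(1)$.

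Under the planted law, the larger set also has error $4/5+o(1)$. Under the null law, it has $(1-p_0+o(1))N$ independent target labels, while there are only $2^{N/2}$ choices of $z$. Since $1-p_0>1/2$, a union bound over Hamming balls shows that its error is at most $4/5-3c_p$ with probability $1-o(1)$, for some $c_p>0$.

If $p>1/2$, the larger set is $S$, and the null law gives the claimed gap. If $p<1/2$, the observations under the two laws have total variation distance $o(1)$, while the values of $\mathcal L_U(f)$ differ by more than $2c_p$. Every estimator therefore fails with probability at least $1/2-o(1)$ under one of the laws. In both cases, averaging yields a fixed labeling. ∎

# E PROOFS OF PROPOSITION 5.1 AND THEOREM 5.2 [GCN VARIANTS]

*Proof of Proposition 5.1.* The attacked outputs are $\widetilde G^L(Xw+\varepsilon\|w\|_{r^*}s)$ with $s\in[-1,1]^n$, where $r^*$ is the conjugate exponent and $\|w\|_{r^*}\le1$. Partition by $Xw$, using Lemma A.2 with $R=1$, and by the value of $\|w\|_{r^*}$. This gives $\mathcal E(t)\le C\Lambda^3t^{-2}$.

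The chaining of Appendix B bounds $\mathrm{Gen}_{\rm node}$ and $\mathrm{Gen}_0$. Then apply Theorem 4.1 with $\alpha=\varepsilon+L\rho$ and $t=m^{-1/2}+\sqrt\alpha\,m^{-1/4}$. ∎

*Proof of Theorem 5.2.* Let $J=\lfloor\sqrt m/\log m\rfloor$ and $\nu=C\sqrt{J\log m/m}$. Split the nodes into $3J$ cliques with self-loops, of sizes differing by at most one. For each $j\in[J]$, the three cliques have:

- feature $e_j+e_0$ and labels $+1$;
- feature $e_j-e_0$ and labels $-1$;
- feature $e_j$ and independent uniform labels.

For each listed architecture, if all nodes of a clique carry the same feature $x$, they output a value $F(x)$ that does not depend on the clique.

Let the three cliques contain $s_j^+u_j$, $s_j^-u_j$ and $u_j$ test nodes. With probability at least $1-1/m$, we have $s_j^\pm=1+O(\nu)$ and $u_j\asymp m/J$ for all $j$. The excess error is always at least $-\log2$, so the complementary event costs $O(1/m)$.

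Condition on such a split and on the training labels. The mean test label $\mu_j$ of the third clique is symmetric and independent of $\hat f$. It satisfies $\bar\mu_j:=\mathbb E|\mu_j|\asymp\sqrt{J/m}$.

Write the logistic loss as $\ell(v)=h(v)-v/2$, where $h(v)=\log(2\cosh(v/2))$. Put $v_\pm=\pm F(e_j\pm e_0/2)$. The attacker can move the first two cliques to $e_j\pm e_0/2$ respectively, and the third clique to either point. So the contribution of the triple to $\mathcal L_U$ is at least $u_j/u$ times

$$s_j^+\ell(v_+)+s_j^-\ell(v_-)+\max\{h(v_+)-\mu_jv_+/2,\ h(v_-)+\mu_jv_-/2\}.\tag{5}$$

**The learner.** Let $g_\pm=s_j^\pm\ell+h/2$. Write the maximum in (5) as the mean of its arguments plus half their absolute difference. By symmetry of $\mu_j$, the expectation of (5) is at least

$$g_+(v_+)+g_-(v_-)+\bar\mu_j(v_++v_-)/4.$$

At $v_0=\log5$ we have $h'(v_0)=1/3$, so $g_\pm'(v_0)=O(\nu)$. The functions $g_\pm$ are convex, with second derivative bounded below near $v_0$. Whatever $v_\pm$ are, the last display is therefore at least

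$$g_+(v_0)+g_-(v_0)+\bar\mu_jv_0/2-C\nu^2.$$

**The comparator.** With probability at least $1-1/m$, all $|\mu_j|\le\nu$. On this event take $w=2v_0e_0+\sum_jb_je_j$, with $b_j=3\mu_jv_0/2$. Otherwise take $w=0$.

Since $J\nu^2=o(1)$, we have $\|w\|\le4$ and $\|w\|_\infty=2v_0$. An attack thus moves the output of a clique by at most $v_0$, and both extremes are attained. By convexity of the loss, the contribution of the triple is exactly $u_j/u$ times (5), with $v_\pm=v_0\pm b_j$.

The choice of $b_j$ makes both arguments of the maximum equal to $h(v_0)+O(\nu^2)$. So (5) is at most $g_+(v_0)+g_-(v_0)+C\nu^2$.

Summing over $j$, the expected excess error is at least

$$c\sqrt{J/m}-C\nu^2-C/m\ \ge\ c'm^{-1/4}/\sqrt{\log m}.$$

Averaging gives a fixed labeling. ∎

# F LIMITATIONS

The lower bounds are worst-case statements about particular graphs and losses, and no experiments are reported. Theorem 4.3 concerns the uniform gap, not every learner. Its edge case is proved only for two layers, and we do not prove that the mixed term in $\varepsilon\rho$ of Theorem 4.2 is necessary. Theorem 5.2 does not cover predictors that memorize node identities and ignore the attacked input, a known loophole of transductive evaluation (Gosch et al., 2023). The powers of $L$ and of the logarithms have not been optimized.
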